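# LAZINESS INHERITANCE WITHOUT TRAJECTORY ESTIMATES VIA A COMPLEX SQUARE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fine-tuning method inherits laziness if its Jacobian stays nearly constant whenever the base model's does. Anonymous (2027) show that fixed-A LoRA inherits laziness, that BitFit adds no drift of its own, and that two-factor LoRA can drift without bound even on a linear model. We give a shorter, self-contained proof of this result with the same constants. The two positive statements follow from one norm comparison. For the negative statement, which carries most of the original work, we encode the adapter Jacobian as a complex number $z$. The factorization $z^2-1=(z-1)(z+1)$ then bounds the drift from below in one line, for every optimizer that fits the example. Under gradient flow, $z^2$ moves along a straight segment, which gives convergence, the limiting parameters and the exact drift.

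## 1 INTRODUCTION

Anonymous (2027), which we call the source paper, train a network by compressing its initial Jacobian and reusing it at every step. To apply this to parameter-efficient fine-tuning (PEFT), one must know which adapters keep their Jacobian nearly fixed. Their main theoretical result, *laziness inheritance*, answers this in three parts: fixed-A LoRA (their Theorem G.4), two-factor LoRA (Propositions G.1 and G.2), and BitFit (Theorem G.7).

The only long proof among these is that of Proposition G.2. It finds a conserved quantity, proves convergence by a limit-point argument, solves a quadratic for the limit, and estimates the Jacobian there. We observe that the loss of laziness needs none of these steps, because every point that fits the example has a Jacobian far from the initial one. The remaining claims, which concern gradient flow specifically, come from one derivative.

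Our contributions are threefold: (i) a proof of the two-factor lower bound that uses no dynamics; (ii) a short derivation of the rest of Proposition G.2, which also gives the drift exactly; and (iii) a common proof of Theorems G.4 and G.7. The substantial simplification lies in (i) and (ii). The original proofs behind (iii) are already brief uses of the chain rule, and we only merge and shorten them.

### 1.1 Notations

Parameters carry the Euclidean or Frobenius norm, and linear maps carry the induced operator norm. We write $\sigma^+_{\min}$ for the least nonzero singular value.

Along a fine-tuning run with adapter parameters $\phi_t$, let $J_t$ be the Jacobian of the model $f$ with respect to the base parameters. Let $J_{\phi,t}$ be its Jacobian with respect to $\phi$. Assuming $J_{\phi,0}\ne0$, the two drifts used in the source paper are

$$\Delta=\sup_t\frac{\|J_{\phi,t}-J_{\phi,0}\|}{\|J_{\phi,0}\|},\qquad \Delta^+=\sup_t\frac{\|J_{\phi,t}-J_{\phi,0}\|}{\sigma^+_{\min}(J_{\phi,0})}.$$

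LoRA sets $W=W_0+sBA$ with $s>0$. Complex square roots are principal.

## 2 RELATED WORK

**Lazy training and PEFT.** Chizat et al. (2019) and Woodworth et al. (2020) show that the scale at initialization governs laziness. The two-factor example is an instance of this effect. Malladi et al. (2023) compare the tangent kernel of LoRA (Hu et al., 2021) with that of full fine-tuning. Fixed-A LoRA is due to Zhang et al. (2023), and BitFit to Zaken et al. (2022). The inheritance statements and the example studied here are due to the source paper.

**Scalar product dynamics.** The example reduces to fitting a product of two scalars. Saxe et al. (2014) observe that gradient flow conserves the difference of their squares, and they solve the flow, as do Tarmoun et al. (2021). Kunin et al. (2024) solve a single-neuron model and follow its tangent kernel. The shortest treatment we know is that of Min et al. (2021, Section 3.1). They combine the conservation law with a formula for the decay rate of the loss, and recover the factors from two quadratics. Their two identities are the real and imaginary parts of our equation (4).

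**Complex coordinates.** Gradient lines of a harmonic function are level lines of its conjugate. This classical fact underlies the method of steepest descent (de Bruijn, 1958). We apply it to $z^2$. What we add is that the same $z$ is the normalized Jacobian, so that drift bounds become algebra. We have not found this use in earlier work.

## 3 UNDERSTANDING LAZINESS INHERITANCE

This section outlines the argument. Appendix A contains the formal statements and complete proofs.

### 3.1 Algebraic perspective: the Jacobian as a complex number

In the two-factor example the output is $f=sbp$, where $b$ starts at $0$ and $p$ starts at $p_0\neq0$. Up to an isometry, the Jacobian is $s(p,b)$. With $z=(p+ib)/p_0$ and $\lambda=2/(sp_0^2)$,

$$\text{relative drift}=|z-1|,\qquad \lambda f=\operatorname{Im}(z^2-1).$$

Reaching $f=1$ therefore forces $|z-1|\,|z+1|\ge\lambda$. Gradient flow attains equality, because it moves $z^2$ vertically from $1$ to $1+i\lambda$.

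### 3.2 Laziness inheritance under parameter-efficient fine-tuning

**Fixed-A LoRA.** The adapter drift is at most the condition number of $A_0$ times the base drift on the adapter subspace (Theorem A.5).

**Two-factor LoRA.** Small factor movement is sufficient for laziness (Proposition A.1). In the example, however, every successful optimizer has $\Delta\ge\sqrt{1+\lambda}-1$, and gradient flow has $\Delta\le\sqrt\lambda$ (Propositions A.2 and A.3). For a random initialization in dimension $d_x$, $\lambda$ has order $d_x/s$.

**BitFit.** The absolute drift is at most the base smoothness constant times the distance moved by the biases (Theorem A.7).

## 4 COMPARISON WITH EARLIER PROOFS

Table 1 lists what each argument uses for the two-factor example. Our proof imports no lemma from either earlier work.

Table 1: **Ingredients of the two-factor proof.**

| Claim | Source paper | Min et al. (2021), §3.1 | This paper |
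|---|---|---|---|
| Drift lower bound | Convergence, the limit, and a block estimate | Not treated | Factor $z^2-1$; no dynamics |
| Convergence | Conservation law, stationary points, boundedness, integrability, limit points | Conservation law and a separate rate computation | Differentiate $z^2$ |
| Limit of $b$ | A quadratic in $b^2$ | Quadratics in the squared factors | Modulus of $z^2$ minus its real part |
| Drift upper bound | A second estimate at the limit | Not treated | The same factorization |

The shorter argument also gives more. Its lower bound applies to any run that fits the example, including one by AdamW, the optimizer used in the source paper's experiments. Its upper and lower bounds differ by less than $1$.

## 5 CONCLUSIONS

Laziness inheritance rests on two elementary facts. An affine adapter changes ratios of operator norms by at most its condition number. In the bilinear example, the output is a quadratic function of the Jacobian, so a small initial Jacobian must change greatly before the example is fitted.

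## AI USE STATEMENT

An AI model wrote this paper, including its proofs. The proofs have not been checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

There are no experiments. Beyond linear algebra and calculus, Appendix A uses only existence and continuation for smooth ordinary differential equations, the law of large numbers, and the standard rules for convergence in distribution.

## A LAZINESS INHERITANCE: STATEMENTS AND PROOFS

### A.1 Low-rank adaptation

Let $A_0$ have full row rank, and let $U=\{YA_0\}$ be the adapter subspace, where $Y$ ranges over matrices of the shape of $B$. When both factors are trained, the chain rule gives $J_{\phi,t}=J_t\Pi_t$ with $\Pi_t(X,Y)=s(B_tX+YA_t)$.

**A sufficient condition.** For completeness we first record Proposition G.1 in quantitative form. This argument is the source paper's, and nothing later depends on it.

**Proposition A.1 (Small factor movement).** *Let $B_0=0$ and $\gamma=\min_{M\in U,\,\|M\|_F=1}\|J_0M\|>0$. Put $D=\sup_t(\|A_t-A_0\|+\|B_t\|)$ and $E=\sup_t\|(J_t-J_0)\Pi_t\|$. Then*

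$$\Delta\le\Delta^+\le\frac{E/s+\|J_0\|D}{\gamma\,\sigma_{\min}(A_0)}.$$

*In particular, if the base term $E$ is negligible, then $\|J_0\|D\ll\gamma\,\sigma_{\min}(A_0)$ implies laziness.*

*Proof.* The difference $J_t\Pi_t-J_0\Pi_0=(J_t-J_0)\Pi_t+J_0(\Pi_t-\Pi_0)$ has norm at most $E+s\|J_0\|D$. The vector $J_0\Pi_0(X,Y)=sJ_0(YA_0)$ does not depend on $X$ and has norm at least $s\gamma\sigma_{\min}(A_0)\|Y\|_F$. Hence $\sigma^+_{\min}(J_{\phi,0})\ge s\gamma\sigma_{\min}(A_0)$. □

**The example.** Fix a unit vector $x\in\mathbb R^{d_x}$ and take the scalar base model $f(W)=Wx$, whose Jacobian is constant. Let $W=W_0+sba^\top$ with $W_0x=0$, and let the target be $1$. Write $p=a^\top x$, and start from $b_0=0$ and $p_0\ne0$. Then $f=sbp$ and $J_\phi=s[\,bx^\top,\ p\,]$. Define

$$z=\frac{p+ib}{p_0},\qquad \lambda=\frac{2}{sp_0^2}.$$

Thus $z_0=1$, and at every parameter value

$$\frac{\|J_\phi-J_{\phi,0}\|}{\|J_{\phi,0}\|}=|z-1|,\qquad \operatorname{Im}z^2=\lambda f. \tag{1}$$

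The next two propositions together contain Proposition G.2.

**Proposition A.2 (Fitting forces drift).** *Any run with $f_t\to1$, in discrete or continuous time, has $\Delta\ge\sqrt{1+\lambda}-1$. If $p_0^2\le1/s$, this is at least $1/(|p_0|\sqrt{2s})$.*

*Proof.* By (1),

$$\lambda f_t=\operatorname{Im}(z_t^2-1)\le|z_t-1|\,|z_t+1|\le\Delta(\Delta+2).$$

Letting $f_t\to1$ gives $(\Delta+1)^2\ge1+\lambda$. If $p_0^2\le1/s$, then $\sqrt\lambda\ge\sqrt2>4/3$, so $1+\lambda\ge(1+\sqrt\lambda/2)^2$. Finally, $\sqrt\lambda/2=1/(|p_0|\sqrt{2s})$. □

**Proposition A.3 (Exact drift of gradient flow).** *Under gradient flow on $\frac12(1-f)^2$, the loss tends to zero, the parameters converge, and*

$$b_\infty^2=\tfrac12\Big(\sqrt{p_0^4+4/s^2}-p_0^2\Big),\qquad \frac{|b_\infty|}{|p_0|}\le\Delta=\big|\sqrt{1+i\lambda}-1\big|\le\sqrt\lambda. \tag{2}$$

*If $p_0^2\le1/s$, then $b_\infty^2\ge1/(2s)$. If $a_0$ is uniform on the unit sphere and $s$ is fixed, then as $d_x\to\infty$,*

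$$\frac{\Delta}{\sqrt{d_x/s}}\ \longrightarrow\ \frac{\sqrt2}{|\xi|}\quad\text{in distribution},\qquad \xi\sim\mathcal N(0,1). \tag{3}$$

*In particular, $\Delta=\Theta(\sqrt{d_x/s})$ in probability.*

*Proof. Step 1 (differentiate the square).* The flow is $\dot a=s(1-f)bx$ and $\dot b=s(1-f)p$. Hence $a=a_0+(p-p_0)x$ and $\dot z=is(1-f)\bar z$, so

$$\frac{d}{dt}z^2=2is(1-f)|z|^2. \tag{4}$$

By (1), the real and imaginary parts of (4) integrate to

$$z_t^2=1+i\lambda f_t,\qquad 1-f_t=\exp\Big(-\frac{2s}{\lambda}\int_0^t|z_\tau|^2\,d\tau\Big).$$

Thus $0\le f_t<1$, so $z$ is bounded and the flow exists for all time. Since $|z_t|\ge1$, the output $f_t$ increases to $1$. By continuity from $z_0=1$, we have $z_t=\sqrt{1+i\lambda f_t}\to\sqrt{1+i\lambda}$.

*Step 2 (read off the claims).* Put $v=\operatorname{Im}z=b/p_0$. Then

$$2v^2=|z^2|-\operatorname{Re}z^2=\sqrt{1+\lambda^2f^2}-1.$$

At $f=1$ this is the formula for $b_\infty^2$. It gives $b_\infty^2\ge1/s-p_0^2/2$, which is at least $1/(2s)$ when $p_0^2\le1/s$.

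Both $v^2$ and $\operatorname{Re}z=\sqrt{1+v^2}\ge1$ increase with $f$, so $\Delta=|z_\infty-1|\ge|v_\infty|$. Since $\operatorname{Re}z_\infty>0$,

$$\Delta^2\le|z_\infty-1|\,|z_\infty+1|=\lambda.$$

*Step 3 (random initialization).* Write $a_0=g/\|g\|$ with $g$ standard Gaussian. Then $p_0\ne0$ almost surely. By the law of large numbers, $\sqrt{d_x}\,p_0=(g^\top x)\sqrt{d_x}/\|g\|$ tends in distribution to $\xi$. By Proposition A.2 and (2), $\Delta$ is within $1$ of $\sqrt\lambda=\sqrt{2/s}/|p_0|$. This proves (3). □

**Remark A.4 (Reading the original statement).** The limit $b_\infty$ has the sign of $p_0$, so $b_\infty$ in the source paper's inequality (13) must be read as $|b_\infty|$. Its order estimate "with high probability" holds in the following sense. For each $\varepsilon>0$ there are $c,C>0$ such that, for all large $d_x$, we have $c\le\Delta/\sqrt{d_x/s}\le C$ with probability at least $1-\varepsilon$. No fixed constants make this probability tend to one, because the limit in (3) has positive density on all of $(0,\infty)$.

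**Affine adapters.** Suppose the base parameters depend affinely on $\phi$, with linear part $\Pi$, so that $J_{\phi,t}=J_t\Pi$. Let $V$ be the range of $\Pi$, and suppose $c\|u\|\le\|\Pi u\|\le C\|u\|$ for all $u$, with $c>0$. The image of the unit ball under $\Pi$ lies between the balls of radii $c$ and $C$ in $V$. Therefore every linear map $L$ on the base parameter space satisfies

$$c\,\|L|_V\|\le\|L\Pi\|\le C\,\|L|_V\|. \tag{5}$$

**Theorem A.5 (Fixed-A LoRA; Theorem G.4 of the source paper).** *Let $W=W_0+sBA_0$ with $A_0$ frozen and $J_0|_U\ne0$. Put*

$$\kappa_A=\frac{\sigma_{\max}(A_0)}{\sigma_{\min}(A_0)},\qquad \Delta_W=\sup_t\frac{\|(J_t-J_0)|_U\|}{\|J_0|_U\|}.$$

*Then $\Delta\le\kappa_A\Delta_W$. In particular, $\Delta\le\Delta_W$ when $A_0$ has orthonormal rows.*

*Proof.* The map $\Pi Y=sYA_0$ acts row by row, so (5) holds with $V=U$, $c=s\sigma_{\min}(A_0)$ and $C=s\sigma_{\max}(A_0)$. Divide the upper bound for $L=J_t-J_0$ by the lower bound for $L=J_0$. □

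The proof assumes nothing about how $J_t$ changes, so it also covers a jointly trained readout.

**Remark A.6 (The adapter subspace).** The source paper measures $\Delta_W$ on the adapter subspace, as we do. Dropping the restriction in the numerator only weakens the theorem. It cannot be dropped in the denominator. To see this, take $f(w_1,w_2)=w_1+w_1^2/2+Mw_2$ with $W_0=0$, $A_0=(1,0)$ and $s=1$. Then $\kappa_A=1$ and $\Delta=\sup_t|w_{1,t}|$, whereas the unrestricted base drift is $\Delta/\sqrt{1+M^2}$.

### A.2 Bias-only fine-tuning (BitFit)

Here $\phi=b$ is the vector of biases, and all other parameters are frozen.

**Theorem A.7 (BitFit; Theorem G.7 of the source paper).** *Let the base Jacobian be $\beta_f$-Lipschitz on the region visited, and let its initial bias block $J_{b,0}$ be nonzero. With $D_b=\sup_t\|b_t-b_0\|$,*

$$\Delta^+\le\frac{\beta_fD_b}{\sigma^+_{\min}(J_{b,0})}.$$

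*Proof.* The map $\Pi$ is the inclusion of the bias coordinates, so $J_{\phi,0}=J_{b,0}$ and (5) holds with $c=C=1$. Hence $\|J_{\phi,t}-J_{\phi,0}\|\le\|J_t-J_0\|\le\beta_fD_b$. □
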